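# Learning a Wiener Model Below the Resolution of Its Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process noise blurs the output function of a Wiener model and damps its high Fourier coefficients. This paper determines how many measurements are needed to recover them accurately. For a $d$-dimensional state, Gaussian noise, and $N$ coefficients with a Gaussian prior, the optimal affine estimator needs $\exp(\Theta(N^{2/d}))$ measurements, even with the best input. We prove that, at a fixed signal-to-noise ratio, general estimators need exactly $\exp(N^{2/(d+2)+o(1)})$ measurements to reach mean squared error $N^{-b}$, for any fixed $b>12$. We also find the exponent when the measurement noise decreases with $N$. The lower bound covers every estimator, every feedback law and any number of independent trajectories. The upper bound uses an open-loop input and identifies the function from the singularities that its peaks leave in the output distribution. For concentrated priors the transition is all-or-nothing.

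## 1. Introduction

A Wiener model is a linear system observed through a static nonlinearity. A standard example is a vehicle that maps a terrain while its own position is uncertain. Gaussian process noise limits the detail of such a map, because the mean output carries the Fourier coefficient at frequency $f$ only with a weight of order $\exp(-c|f|^2)$.

Likelihood and sampling methods for Wiener models with process noise are developed in [4, 7]. Vakili, Mazo and Mohajerin Esfahani [9] derived the optimal Bayesian affine estimator for known dynamics. They made it explicit for Fourier bases, proved consistency under independent trajectories, and optimized its input. A subsequent nonlinear fixed-point estimator improves on it in simulations [10]. These works do not determine how much nonlinear estimation or feedback can gain as the number of basis functions grows.

For trajectories of length one, the model is a regression with Berkson errors. Deconvolving the conditional mean then gives logarithmic rates under Gaussian errors [2, 8], and Wang [12] uses two conditional moments in models of fixed dimension. In a different model, multi-reference alignment, higher moments are known to increase resolution [1]. To our knowledge, the optimal use of the entire output distribution has not been quantified for the present problem.

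Our answer follows a simple count. With $e^L$ measurements, one can resolve about $\sqrt L$ spatial frequencies in each direction and about $L$ powers of the output. This gives about $L^{(d+2)/2}$ numbers with which to determine $N$ unknowns. We prove that the count is correct in both directions. The main difficulty is to show that these nonlinear equations determine a typical function globally and stably.

The lower bound combines moment matching [6], a matrix-weighted van Trees argument [3], and Kane's strong anticoncentration of polynomials [5]. The upper bound starts from the classical observation that critical points produce singularities in a distribution of values [11]. It separates these singularities with annihilating polynomials, as in Prony's method.

**Contributions.**

- **Optimal exponent.** We prove matching bounds on the sample size over all estimators and experiments (Theorem 3.2). The exponent is strictly smaller than the affine one (Proposition 3.1), and feedback does not reduce it.
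- **All-or-nothing transition.** For sufficiently concentrated Gaussian priors, the error falls from its prior value to a vanishing fraction of that value at this exponent (Theorem 3.2).
- **Identification from peaks.** A typical band-limited function is stably determined by statistics whose spatial frequencies lie far below its bandwidth (Theorem 4.3).

**Organization.** Section 2 describes the model. Section 3 states the main theorem and proves the lower bounds. Section 4 constructs the estimator, and Section 5 compares the exponents. Proofs are collected at the end of Sections 3 and 4.

**Notation.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb C^d$, and $\|\cdot\|$ for that of parameter vectors and tensors. The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$, and $\mathcal B(X,r)$ is a closed real ball. Integrals over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ use the uniform probability measure. We set $\Lambda=\log N$ and $\operatorname{mmse}(U\mid V)=\mathbb E\|U-\mathbb E[U\mid V]\|^2$. Constants $C,c>0$ may depend on all fixed quantities, but not on $N$ or $T$. A quantity is *negligible* if it is smaller than every fixed power of $1/N$. Throughout, $N$ is sufficiently large.

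## 2. Problem description

We consider the time-invariant Gaussian case of the model in [9]:
$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=h_\theta(x_t)+v_t,\qquad x_t\in\mathbb R^d. \tag{1}
$$
Here $x_0\sim\mathcal N(\mu_{x_0},\Sigma_0)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$. These noises are mutually independent and independent of the parameters. The matrices $A$, $B$, $\Sigma_0\succ0$ and $\Sigma_w\succ0$ are known and fixed.

Let $D=2n+1$. Let $f_1,\dots,f_N$ contain one vector from each pair $\pm f$ in $\{-n,\dots,n\}^d\setminus\{0\}$, so that $2N+1=D^d$. In the Fourier basis of [9],
$$
h_\theta(x)=\theta_0+2\sum_{i=1}^N\theta_i\cos\langle f_i,x\rangle .
$$
Put $\Sigma=D^{-d}\operatorname{diag}(2,1,\dots,1)$, so that $\operatorname{tr}\Sigma\to1/2$. The learner knows a nominal vector $\mu_\theta$, where
$$
\mu_\theta\sim\mathcal N\big(0,(1-\eta^2)\Sigma\big),\qquad \theta\mid\mu_\theta\sim\mathcal N(\mu_\theta,\eta^2\Sigma).
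$$
We take $\eta=N^{-\lambda}$ and $\sigma_v=\sigma N^{-\beta}$, with fixed $\lambda\ge0$, $\sigma>0$ and $0\le\beta<1$.

**Remark 2.1 (Scaling).** Marginally, $\theta\sim\mathcal N(0,\Sigma)$ for every $\eta$. The case $\eta=1$ is the centred prior, and a small $\eta$ describes the refinement of an existing map. The error before any measurement is $\mathcal J_0=\eta^2\operatorname{tr}\Sigma$. The case $\beta=0$ is a fixed signal-to-noise ratio. Keeping the coefficient variances and $\sigma_v$ fixed while adding basis functions corresponds, after rescaling, to $\beta=1/2$.

An *experiment* collects $T$ measurements in total. After each one, the learner either applies an input or starts an independent trajectory. Inputs, initial means and restarts may be arbitrary randomized functions of $\mu_\theta$ and the past data.

**Problem 1 (Sample complexity).** Let $\mathcal J^\star(T)$ be the infimum of $\mathbb E\|\hat\theta-\theta\|^2$ over all experiments and estimators. Determine how $T$ must grow with $N$ for this error to become small.

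## 3. Limits of Estimation

### 3.1. Affine estimators

Let $\mathcal J_{\rm aff}(T)$ be the corresponding infimum over affine estimators, with the inputs and restarts fixed before measuring. This is the error of [9, Theorem 3.2] after global optimization of the design.

**Proposition 3.1 (Affine exponent).** *If $\log T=o(N^{2/d})$, then $\mathcal J_{\rm aff}(T)=(1-o(1))\mathcal J_0$. If $\log T\ge CN^{2/d}$, then $\mathcal J_{\rm aff}(T)$ is negligible.*

### 3.2. General estimators

Define
$$
\alpha=\min\Big\{\frac2{d+2},\ \frac{2(1-\beta)}{d+1}\Big\}. \tag{2}
$$

**Theorem 3.2 (Optimal exponent).** *Fix $\varepsilon,b>0$.*

*(i) If $\log T\ge N^{\alpha+\varepsilon}$, then $\mathcal J^\star(T)\le N^{-b}$. An open-loop experiment with independent trajectories attains this bound. If $A$ has spectral radius less than one and $B$ has rank $d$, a single open-loop trajectory with bounded inputs also attains it.*

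*(ii) If $\log T\le N^{\alpha-\varepsilon}$, then*
$$
\mathcal J^\star(T)\ge\big(\tfrac12-o(1)\big)\min\{\eta^2,N^{-12}\}.
$$

For the centred prior and any fixed $b>12$, error $N^{-b}$ therefore takes $\exp(N^{\alpha+o(1)})$ measurements. For $\lambda\ge6$, the ratio $\mathcal J^\star/\mathcal J_0$ jumps from $1-o(1)$ to $o(1)$ at the exponent $\alpha$. For wider priors, we prove a smaller exponent for the first nontrivial reduction of the error.

**Proposition 3.3 (Constant accuracy).** *Let $\alpha_0=\min\{2/(d+4),\,2(1-\beta)/(d+3)\}$. For every $\lambda\ge0$ and $\varepsilon>0$, the condition $\log T\le N^{\alpha_0-\varepsilon}$ implies $\mathcal J^\star(T)=(1-o(1))\mathcal J_0$.*

Both lower bounds rest on the fact that every experiment sees essentially the same finite list of polynomials in $\theta$. Given $L\ge1$, set
$$
\tau=\min\{1,\sigma_v\sqrt L/\Lambda\},\qquad J=\lceil4L/\tau\rceil,\qquad K_0=\lceil C\sqrt L\rceil,
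$$
with $C$ sufficiently large. With $\mathsf T_j$ the Chebyshev polynomials, define
$$
F(\theta)=\Big(\int_{\mathbb T^d}\cos\langle k,x\rangle\,\mathsf T_j\big(h_\theta(x)/\Lambda\big)\,dx\Big)_{|k|_\infty\le K_0,\ 0\le j\le J},
$$
where $k\in\mathbb Z^d$. This polynomial map has degree at most $J$, and its number of components is
$$
M=(2K_0+1)^d(J+1)\le C\big(L^{(d+2)/2}+\Lambda N^\beta L^{(d+1)/2}\big). \tag{3}
$$

**Lemma 3.4 (Moment matching under feedback).** *Suppose that $|h_\theta|,|h_{\tilde\theta}|\le\Lambda$ everywhere and $|F(\theta)-F(\tilde\theta)|_\infty\le e^{-L}$. In every experiment, the laws of the data under $\theta$ and $\tilde\theta$ have total variation distance at most $CTMe^{-L}$.*

Counting equations does not by itself bound a Bayesian error, because one real number can encode many coordinates. The next lemma uses the degree to exclude this at small scales.

**Lemma 3.5 (Information in few polynomials).** *Let $\mu,\zeta$ be independent standard Gaussian vectors in $\mathbb R^\nu$, and let $\xi=\sqrt{1-\eta^2}\,\mu+\eta\zeta$. Let $F:\mathbb R^\nu\to\mathbb R^M$ be any polynomial map of degree at most $J$, with $M<\nu$. If $\vartheta=\eta^{1/3}MJ\le1/2$, then, for an absolute constant $C$,*
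$$
\operatorname{mmse}\big(\zeta\mid\mu,F(\xi)\big)\ge(1-C\vartheta)\,(\nu-M)^2/\nu .
$$

**Remark 3.6 (Role of the prior).** The functions $\pm\cos(nx_1)$ have the same moments $F$ whenever $K_0<n$. By Lemma 3.4, distinguishing them takes $\exp(cN^{2/d})$ measurements. The gain in Theorem 3.2 therefore cannot hold uniformly over all bounded output functions.

### 3.3. Technical Proofs

*Proof of Proposition 3.1.* Condition on $\mu_\theta$. Every state has covariance at least $cI$, so for $i\ge1$,
$$
|\operatorname{Cov}(\theta_i,y_t)|=2\operatorname{Var}(\theta_i)\,|\mathbb E\cos\langle f_i,x_t\rangle|\le2\operatorname{Var}(\theta_i)e^{-c|f_i|^2/2}.
$$
The output vector has covariance at least $\sigma_v^2I$. An affine estimator therefore removes at most a fraction $4T\sigma_v^{-2}e^{-c|f_i|^2}$ of $\operatorname{Var}(\theta_i)$. If $\log T=o(n^2)$, this fraction is $o(1)$ for all but $o(N)$ indices.

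For the second claim, use trajectories of length one with independent uniform initial means $\bar x_t\in[0,2\pi]^d$. With $f_0=0$, the linear statistic
$$
T^{-1}\sum_t e^{f_i^{\mathsf T}\Sigma_0f_i/2}\cos\langle f_i,\bar x_t\rangle\,y_t
$$
is unbiased for $\theta_i$ and has mean squared error at most $e^{Cn^2}/T$. Some fixed choice of the means has total error no larger than the average. ∎

*Proof of Lemma 3.4.* Replace $h_\theta$ by $h_{\tilde\theta}$ in one measurement at a time. It suffices to bound the effect of one replacement, at time $t$, by $CMe^{-L}$.

Condition on all earlier states, outputs and decisions, and on $x'=Ax_t+w_{t+1}$. The joint law of these variables is unaffected by the replacement. Later data depend on $x_t$ only through $(x',y_t)$. Conditionally, $x_t$ is Gaussian with covariance
$$
(\Gamma^{-1}+A^{\mathsf T}\Sigma_w^{-1}A)^{-1}\succeq cI,\qquad\Gamma\in\{\Sigma_0,\Sigma_w\}.
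$$
It remains to compare the two conditional laws of $y_t$.

The Fourier coefficients of the conditional density of $x_t$ on $\mathbb T^d$ are bounded by $e^{-c|k|^2/2}$. Truncating this density to $|k|_\infty\le K_0$ changes it uniformly by at most $e^{-L}$.

Let $\varphi$ be the density of $v_t$. The map $z\mapsto\varphi(\cdot-\Lambda z)$ is entire with values in $L^1(\mathbb R)$, and its norm is $\exp(\Lambda^2(\operatorname{Im}z)^2/2\sigma_v^2)$. Its Chebyshev coefficients $a_j$ on $[-1,1]$ satisfy $\|a_j\|_{L^1}\le2$. Cauchy's estimate on the ellipse with semi-axes $\cosh\tau$ and $\sinh\tau$ also gives $\|a_j\|_{L^1}\le2e^{L-j\tau}$. The terms with $j>J$ thus have total norm at most $Je^{-3L}$.

After both truncations, the output density is a linear function of $F$, since the sine moments vanish by evenness. The two truncated densities differ in $L^1$ by at most $2Me^{-L}$. Adding the truncation errors proves the claim. ∎

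*Proof of Lemma 3.5.* We first prove a form of Kane's inequality [5]. If $Y$ is a tensor-valued polynomial of degree at most $\Delta$, then
$$
\mathbb P\big(\|\nabla Y(\xi)\|>t\|Y(\xi)\|\big)\le C\Delta^2/t. \tag{4}
$$
Let $a,\xi'$ be further independent standard Gaussians, and put $g(\phi)=\langle a,Y(\xi\cos\phi+\xi'\sin\phi)\rangle$. This is a trigonometric polynomial of degree at most $\Delta$. Unless it vanishes identically, factorization gives $|g'/g|\le\Delta+2\Delta/\operatorname{dist}(e^{i\phi},\mathcal Z)$ for a set $\mathcal Z$ of at most $2\Delta$ roots. Hence $\{\phi:|g'|>t|g|\}$ has measure at most $C\Delta^2/t$. By rotation invariance, the same bound holds for $\mathbb P(|g'(0)|>t|g(0)|)$.

Given $\xi$, the Paley–Zygmund inequality gives $|g'(0)|\ge\|\nabla Y\|/2$ with probability at least $1/16$. Chebyshev's inequality gives $|g(0)|\le6\|Y\|$ with probability at least $35/36$. Both events hold together with probability bounded below, which proves (4).

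Now let $r\le M$ be the maximal rank of the Jacobian of $F$. After relabelling, $Y=\nabla F_1\wedge\dots\wedge\nabla F_r$ is not identically zero; take $Y=1$ if $r=0$. Its degree is at most $\Delta=MJ$, and $\nabla F_j\wedge Y=0$ for all $j$. Set
$$
s=\eta/\vartheta,\qquad W^2=\sum_{k=0}^\Delta s^{2k}\|\nabla^kY\|^2,\qquad U=Y/W .
$$
Then $W>0$, and Cauchy–Schwarz gives $\|\nabla W\|\le W/s$. Consequently $\|U\|\le1$ and $\|\nabla U\|\le2/s$.

Apply (4) to each $\nabla^kY$ with $t=\Delta^3/\vartheta$, so that $st=\vartheta$. With probability at least $1-C\vartheta$, we obtain $W^2\le\|Y\|^2/(1-\vartheta^2)$. Thus $\mathbb E\|U(\xi)\|^2\ge1-C\vartheta$.

Define a symmetric matrix field $P$ by $\langle v,Pv\rangle=\|v\wedge U\|^2$. It satisfies
$$
0\preceq P\preceq I,\qquad P\nabla F_j=0,\qquad\operatorname{tr}P=(\nu-r)\|U\|^2,\qquad\|\operatorname{div}P\|\le\sum_i2\|\partial_iU\|\le\frac{4\sqrt\nu}{s}.
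$$
Let $e=\zeta-\Psi(\mu,F(\xi))$, with $\Psi$ smooth and compactly supported. Since $P\nabla F_j=0$, Gaussian integration by parts in $\zeta$ gives
$$
\mathbb E\operatorname{tr}P=\mathbb E\operatorname{tr}\big((\nabla_\zeta e)P\big)=\mathbb E\langle e,P\zeta-\eta\operatorname{div}P\rangle\le(\mathbb E\|e\|^2)^{1/2}(1+4\vartheta)\sqrt\nu .
$$
The left side is at least $(1-C\vartheta)(\nu-M)$. Such functions $\Psi$ are dense in $L^2$, so the lemma follows. ∎

*Proof of Theorem 3.2(ii).* We may assume $\varepsilon<\alpha$. Revealing a more accurate nominal vector can only reduce the error, so we may also assume $\eta\le N^{-6}$.

Take $L=2N^{\alpha-\varepsilon}$ and $Z=F(\theta)$. By (2) and (3), $J\le M\le N^{1-\varepsilon/2}$, and $TMe^{-L}$ is negligible. Let $\tilde\theta$ be a conditionally independent copy of $\theta$ given $(\mu_\theta,Z)$.

By Bernstein's inequality, $\sup|h_\theta|$ is at most twice the maximum over a grid of $CN$ points. Each value is a centred Gaussian of variance at most $2$, so
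$$
\mathbb P(\sup|h_\theta|>\Lambda)\le CNe^{-\Lambda^2/16}. \tag{5}
$$
Outside this event $\|\theta\|\le\Lambda$. At negligible cost, we may therefore project any estimator onto the ball of radius $\Lambda$.

By (5) and Lemma 3.4, its error against $\theta$ changes negligibly when its data are generated from $\tilde\theta$. Those data are conditionally independent of $\theta$ given $(\mu_\theta,Z)$. Hence
$$
\mathcal J^\star(T)\ge\operatorname{mmse}(\theta\mid\mu_\theta,Z)-\text{negligible}. \tag{6}
$$
Apply Lemma 3.5 in the coordinates $\xi=\Sigma^{-1/2}\theta$, with $\nu=N+1$ and $\vartheta\le N^{-\varepsilon}$. The right side of (6) is at least $(1-o(1))\eta^2D^{-d}N=(\frac12-o(1))\eta^2$. ∎

*Proof of Proposition 3.3.* Assume $\varepsilon<\alpha_0$ and take $L=2N^{\alpha_0-\varepsilon}$. When $\sup|h_\theta|\le\Lambda$, the entries of $F(\theta)$ lie in $[-1,1]$, and we let $Z$ round them down to multiples of $e^{-L}$. Otherwise, let $Z$ be one extra symbol. The proof of (6) is unchanged.

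By (3), the entropy of $Z$ is at most $CML=o(N)$. The Gaussian rate–distortion bound gives
$$
\operatorname{mmse}(\theta\mid\mu_\theta,Z)\ge\eta^2D^{-d}N\,e^{-CML/N}=(1-o(1))\mathcal J_0.\qquad∎
$$

## 4. A Nonlinear Estimator

We prove Theorem 3.2(i) with $9\varepsilon$ in place of $\varepsilon$, where $0<\varepsilon\le1/10$. The estimator ignores $\mu_\theta$, so only the marginal law $\theta\sim\mathcal N(0,\Sigma)$ matters.

Rescale the output function to $H(X)=h_\theta(2\pi X/D)$. It has period $D$ in each coordinate and frequencies in $[-\pi,\pi]^d$. We use a window radius $R$, a gradient threshold $\gamma$, an output resolution $\delta$ and a degree $p$:
$$
R=DN^{-\alpha/2},\qquad\gamma^2=R^{-d}N^{-\varepsilon},\qquad\delta=\gamma^2N^{-2\varepsilon},\qquad p=\lceil\Lambda^{10}\rceil .
$$
Note that $R$ grows as a positive power of $N$, that $R=o(D)$, and that $\delta\ge N^{-3/2}$.

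### 4.1. Mixed characteristic function

The estimator is based on the joint characteristic function of a uniform point and its output value:
$$
S_\theta(k,\omega)=\int_{\mathbb T^d}e^{i\langle k,x\rangle+i\omega h_\theta(x)}\,dx,\qquad k\in\mathbb Z^d,\ \omega\in\mathbb R .
$$
We compare such functions in the seminorm
$$
\|S\|_*^2=\sum_{|k|_\infty\le K}\int_{-\Omega}^{\Omega}|S(k,\omega)|^2\,d\omega,\qquad K=\lceil p^2N^{\alpha/2}\rceil,\quad\Omega=8p^2/\delta .
$$
The spatial cutoff $K$ is smaller than the bandwidth $n$ by a power of $N$.

**Lemma 4.1 (Estimating the statistics).** *Let $\log T\ge N^{\alpha+9\varepsilon}$. In either setting of Theorem 3.2(i), there are an open-loop experiment and a statistic $\hat S$ such that $\mathbb E_\theta\|\hat S-S_\theta\|_*^2\le e^{-3p^2}$ whenever $\sup|h_\theta|\le\Lambda$.*

### 4.2. Identification from peaks

A window of radius $R$ typically contains about $R^d$ critical points. The scale $\gamma^2$ is chosen so that few of them have nearly the same value.

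**Definition 1 (Regular function).** Given constants $m,r,\ell$, we call $H$, and its parameter vector, *regular* if the following hold.

- **(R1)** $\sup|H|\le\Lambda$.
- **(R2)** For every $X_*\in\mathbb R^d$ and $y\in\mathbb R$, the set
$$\{X\in\mathcal B(X_*,R):\ |H(X)-y|\le\gamma^2,\ |\nabla H(X)|\le\gamma\}$$
can be covered by $m$ balls of radius $r$.
- **(R3)** Every ball of radius $\Lambda^7$ contains a *peak*. This is a point $X_*$ such that $H\le H(X_*)$ on $\mathcal B(X_*,\ell)$ and $H\le H(X_*)-1$ on $\mathcal B(X_*,\ell)\setminus\mathcal B(X_*,r)$.

**Lemma 4.2 (Typical functions are regular).** *For every $b'>0$ there are constants $m,r$ such that, for every fixed $\ell\ge r$, the function $H$ is regular with probability at least $1-N^{-b'}$.*

**Theorem 4.3 (Stable identification).** *For all constants $m,r$ there is a constant $\ell$ such that any two regular parameter vectors satisfy*
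$$
\|S_\theta-S_{\tilde\theta}\|_*\le e^{-p^2}\quad\Longrightarrow\quad\sup|h_\theta-h_{\tilde\theta}|\le e^{-\Lambda^8}.
$$

The proof isolates one peak. A polynomial in $X$ suppresses the few other critical regions at the same height. The remaining contribution depends analytically on the height, so a finite difference of high order removes it. The peak survives, because it contributes nothing above its own height.

To define the estimator, fix a sequence that is dense in the set of regular vectors. Let $\hat\theta$ be its first element satisfying
$$
\|S_{\hat\theta}-\hat S\|_*\le\tfrac12e^{-p^2}, \tag{7}
$$
and let $\hat\theta=0$ if there is none.

### 4.3. Technical Proofs

We use Bernstein's inequality repeatedly. Under (R1), every partial derivative of $H$ of order $j\ge0$ is bounded by $\pi^j\Lambda$ on $\mathbb R^d$. It is bounded by $C\pi^j\Lambda$ within distance one of $\mathbb R^d$ in $\mathbb C^d$.

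*Proof of Lemma 4.1.* Draw independent uniform points $\bar x_t\in[0,2\pi]^d$. In the first setting, use them as the initial means of trajectories of length one. In the second, take $\mu_{x_0}=\bar x_0$ and choose $Bu_t=\bar x_{t+1}-A\bar x_t$ through a fixed right inverse of $B$.

In both cases, $z_t=x_t-\bar x_t$ is a centred Gaussian process with $\|\operatorname{Cov}(z_s,z_t)\|\le C\varrho^{|s-t|}$ for some $\varrho<1$. Moreover, the points $x_t\bmod2\pi$ are independent, uniform, and independent of $(z_t)$.

We next construct $G_\omega$ such that $\mathbb EG_\omega(h+v_t)$ approximates $e^{i\omega h}$ for $|h|\le\Lambda$ and $|\omega|\le\Omega$. Observe that $\Omega\le N^{1-d\alpha/2+4\varepsilon}$.

- If $\alpha=2(1-\beta)/(d+1)$, take $G_\omega(y)=e^{i\omega y+\sigma_v^2\omega^2/2}$. It is unbiased, and $\sigma_v^2\Omega^2\le CN^{\alpha+8\varepsilon}$.
- If $\alpha=2/(d+2)$, then $\Omega\le N^{\alpha+4\varepsilon}$. Let $J'=\lceil e^2\Omega\Lambda\rceil$, let $v'\sim\mathcal N(0,\sigma_v^2)$ be independent, and take
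$$G_\omega(y)=\sum_{j\le J'}\frac{(i\omega)^j}{j!}\,\mathbb E_{v'}(y+iv')^j .$$
Rotation invariance gives $\mathbb E(h+v_t+iv')^j=h^j$, so the bias is at most $e^{-J'}$. Gaussian moment bounds give a second moment of at most $N^{CJ'}$.

In both cases, the bias is at most $e^{-\Omega}$ and the second moment is at most $\exp(CN^{\alpha+8\varepsilon})$. With $\Gamma_t=\operatorname{Cov}(z_t)$, set
$$
\hat S(k,\omega)=\frac1T\sum_te^{k^{\mathsf T}\Gamma_tk/2+i\langle k,\bar x_t\rangle}G_\omega(y_t).
$$
Each summand is the product of $a_t=e^{k^{\mathsf T}\Gamma_tk/2-i\langle k,z_t\rangle}$ and $b_t=e^{i\langle k,x_t\rangle}G_\omega(y_t)$. The $b_t$ are i.i.d., independent of $(a_t)$, and have mean within $e^{-\Omega}$ of $S_\theta(k,\omega)$. Also $\mathbb Ea_t=1$ and
$$
|\operatorname{Cov}(a_s,a_t)|=\big|e^{k^{\mathsf T}\operatorname{Cov}(z_s,z_t)k}-1\big|\le e^{CK^2}\varrho^{|s-t|}.
$$
Hence $\operatorname{Var}\hat S(k,\omega)\le\exp(CN^{\alpha+8\varepsilon})/T$. Both this variance and the bias are exponentially small in a power of $N$, whereas $p$ is polylogarithmic. Summing over $k$ and integrating over $\omega$ proves the lemma. ∎

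*Proof of Lemma 4.2.* Condition (R1) fails with negligible probability by (5). The covariance of $H$ is
$$
\mathbb EH(X)H(X')=\kappa(X-X')+\kappa(X+X'),\qquad\kappa(X)=\prod_{j=1}^d\frac{\sin\pi X_j}{D\sin(\pi X_j/D)}.
$$
Write $|X|_D$ for the distance from $X$ to $D\mathbb Z^d$. Summation by parts bounds $\kappa$ and its first two derivatives by $C/(1+|X|_D)$. Also $\kappa(0)=1$, $\nabla\kappa(0)=0$ and $-\nabla^2\kappa(0)\succeq I$. Finally, $\kappa$ vanishes on $\mathbb Z^d\setminus D\mathbb Z^d$.

*Condition (R2).* Fix an integer $k$ with $\varepsilon(k-1)>b'+2$, and put $m=2k$. Call a family of points *spread* if $|2X_i|_D>r$ for all $i$ and $|X_i\pm X_j|_D>r$ for $i\ne j$.

Suppose the set in (R2) has no spread family of size $k$, and take a maximal spread family in it. Every point $X$ of the set then satisfies $|2X|_D\le r$ or one of the conditions $|X\pm X_i|_D\le r$. Since $R=o(D)$, each condition confines $X\in\mathcal B(X_*,R)$ to one ball of radius $r$. The set is therefore covered by $m$ balls.

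Thus, if (R1) holds and (R2) fails, there is a spread family of size $k$. By periodicity, assume $X_*\in[0,D]^d$, and round the family to the grid $\gamma\mathbb Z^d$. The rounded points are spread with $r/2$ in place of $r$, lie within $3R$ of each other, and satisfy
$$
|H(X_1)|\le\Lambda,\qquad|H(X_i)-H(X_1)|\le C\Lambda\gamma^2,\qquad|\nabla H(X_i)|\le C\Lambda\gamma. \tag{8}
$$
There are at most $CD^dR^{d(k-1)}\gamma^{-dk}$ such grid families.

Choose $r$ large in terms of $k$. By the decay of $\kappa$, the Gaussian vector $(H(X_i),\nabla H(X_i))_{i\le k}$ then has covariance at least $I/2$, and hence bounded density. For each family, (8) has probability at most $\Lambda^C\gamma^{2(k-1)+dk}$. The union bound is
$$
\Lambda^CN(R^d\gamma^2)^{k-1}=\Lambda^CN^{1-\varepsilon(k-1)}\le N^{-b'-1/2}.
$$
We also take $r$ so large that $|\kappa(X)|\le1/2$ whenever $|X|_D\ge r/2$.

*Condition (R3).* Fix a ball of radius $\Lambda^7/2$ with an integer centre. Choose $\lceil\Lambda^2\rceil$ integer sites $a_i$ in it, spaced $\lceil\Lambda^4\rceil$ apart along the first coordinate. Place them on a segment whose first coordinate stays at least $\Lambda^4$ from $(D/2)\mathbb Z$. Then $|2a_i|_D\ge\Lambda^4$ and $|a_i\pm a_j|_D\ge\Lambda^4$ for $i\neq j$.

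The values $\zeta_i=H(a_i)$ are independent standard Gaussians, and
$$
H=H^\circ+\sum_i\zeta_i\big(\kappa(\cdot-a_i)+\kappa(\cdot+a_i)\big),
$$
with $H^\circ$ independent of $(\zeta_i)$. In the standard Gaussian coordinates $\xi=\Sigma^{-1/2}\theta$, passing from $H$ to $H^\circ$ is an orthogonal projection, and $\int_{[0,D]^d}H^2=2\|\xi\|^2$.

Let $Z_i=\sup_{\mathcal B(a_i,2\ell)}|H^\circ|$. Sobolev embedding on these disjoint balls and the frequency bound give $\sum_iZ_i^2\le C\|\xi\|^2$. Derivatives of $H^\circ$ of fixed order have bounded variance, so the same embedding gives $\mathbb EZ_i^2\le C$. Gaussian concentration for the seminorm $(\sum_iZ_i^2)^{1/2}$ shows that, with probability at least $1-e^{-\Lambda^2}$, half of the sites have $Z_i\le C_1$, for a constant $C_1$.

By independence, except with probability $e^{-c\Lambda^2}$, one of these sites also has $\zeta_i\ge2C_1+4$. At that site, (R1) and the decay of $\kappa$ give
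$$
|H-\zeta_i\kappa(\cdot-a_i)|\le C_1+C\Lambda^3/\Lambda^4\le C_1+1\quad\text{on }\mathcal B(a_i,2\ell).
$$
Hence $H(X)\le H(a_i)-1$ for $r/2\le|X-a_i|\le2\ell$. A maximizer of $H$ over $\mathcal B(a_i,2\ell)$ lies within $r/2$ of $a_i$ and is a peak. A union bound over the $D^d$ integer centres modulo periods completes the proof. ∎

*Proof of Theorem 4.3.* Let $H,\tilde H$ be the two rescaled functions. Fix a peak of $H$ and translate it to the origin. Translating both functions preserves (R1)–(R3) and $\|S_\theta-S_{\tilde\theta}\|_*$. Put $y_*=H(0)$. By (R3), it suffices to bound $H-\tilde H$ on $\mathcal B(0,\Lambda^7)$. The constant $\ell>4(r+2)$ is chosen in Step 2.

**Step 1: a test function.** Apply (R2) at $(0,y_*)$ to both functions, obtaining at most $2m$ balls. Let $z_1,z_2,\dots$ be those centres whose norm is at least $\ell/2$, in order of increasing norm. Let $Q$ be the Taylor polynomial of $\tilde H$ at $0$ of degree $p-1$. Define
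$$
\Pi(X)=\prod_j\Big(1-\frac{\langle X,z_j\rangle}{|z_j|^2}\Big)^{4^jp},\qquad W(X)=\exp\Big(-\frac{p^2\langle X,X\rangle}{2R^2}\Big).
$$
With $C_0=4^{2m+1}$, we have for all $X\in\mathbb C^d$
$$
|Q(X)|\le C\Lambda(1+|X|)^p,\qquad|\Pi(X)|\,(\Lambda+|Q(X)|)^2\le C\Lambda^2(1+|X|)^{C_0p}. \tag{9}
$$

Let $\chi$ be the density of a sum of $2p^2$ independent uniform variables on $[-\delta/(2p^2),\delta/(2p^2)]$. It is even, unimodal and supported on $[-\delta,\delta]$. Differentiating separate convolution factors gives
$$
\frac1{2\delta}\le\chi(0)\le\Omega,\qquad|\chi'|\le\Omega^2,\qquad\|\chi^{(j)}\|_{L^1}\le(\Omega/4)^j\quad(j\le p^2). \tag{10}
$$
Set $q=\lceil(C_0+2)p/\varepsilon\rceil$, which does not depend on $\ell$. The test function is
$$
\Phi(X,y)=W(X)\Pi(X)\big(y-Q(X)\big)^2\sum_{j=0}^q(-1)^j\binom qj\chi(y-y_*-2j\delta).
$$
For $G\in\{H,\tilde H\}$, let $\psi_G=W\Pi\,(G-Q)^2$. This function is entire and nonnegative on $\mathbb R^d$. Then
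$$
\int_{\mathbb R^d}\Phi(X,G(X))\,dX=\sum_{j=0}^q(-1)^j\binom qjI_G(2j\delta),\qquad I_G(s)=\int_{\mathbb R^d}\psi_G\,\chi(G-y_*-s). \tag{11}
$$

**Step 2: suppressing the other critical regions.** We claim that, for a large constant $\ell$,
$$
\psi_G\le e^{-2q}\text{ on each }\mathcal B(z_j,r+2),\qquad\psi_{\tilde H}\le e^{-2q}\text{ on }\mathcal B(0,\ell),\qquad\int_{|X|\ge R-1}\psi_G\le e^{-2q}. \tag{12}
$$
Let $t=|z_j|$. On $\mathcal B(z_j,r+2)$, the base of the $j$th factor of $\Pi$ has modulus at most $(r+2)/t$. The earlier bases have modulus at most $3t$, and the later ones at most $3$. Also $(G-Q)^2\le C\Lambda^2(3t)^{2p}$. Since $2+\sum_{1\le i<j}4^i\le4^j/2$,
$$
\psi_G\le C\Lambda^2\,3^{C_0p}\Big(\frac{r+2}{\sqrt t}\Big)^{4^jp}.
$$
As $t\ge\ell/2$ and $q=O(p)$, the first claim holds once $\ell$ is large in terms of $m,r,\varepsilon$.

On $\mathcal B(0,\ell)$ we have $\Pi\le3^{C_0p}$ and $|\tilde H-Q|\le\Lambda(\pi d\ell)^p/p!$, which gives the second claim. By (9) and $p\Lambda=o(p^2)$, the integral in the third claim is at most $e^{-p^2/3}$.

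**Step 3: removing the analytic part.** Consider the vector field $V=\nabla G/\langle\nabla G,\nabla G\rangle$ and a real point $X$ with $|\nabla G(X)|\ge\gamma$. On the complex ball of radius $c\gamma/\Lambda$ about $X$, the gradient changes by at most $\gamma/4$. On that ball, $V$ is holomorphic, $|V|\le3/\gamma$, and $|\operatorname{div}V|\le C\Lambda/\gamma^2$.

The flow $\phi_s(X)$ of $V$ is therefore holomorphic in $s$ for $|s|\le s_0=c'\gamma^2/\Lambda$, with a small constant $c'$. It satisfies
$$
|\phi_s(X)-X|<1,\qquad|\det\nabla\phi_s(X)|\le C,\qquad G(\phi_s(X))=G(X)+s .
$$
By (R2), this applies at every point of
$$
E_G=\big\{X:\ |G(X)-y_*|\le\delta,\ \ \tfrac34\ell\le|X|\le R,\ \ |X-z_j|\ge r+1\text{ for all }j\big\}.
$$
Consequently,
$$
I_G^\circ(s)=\int_{E_G}\psi_G(\phi_s(X))\,\det\nabla\phi_s(X)\,\chi(G(X)-y_*)\,dX
$$
is holomorphic for $|s|\le s_0$. By (9) and (10), it is bounded there by $N^{(C_0+1)p}$. Since $4q\delta/s_0\le N^{-\varepsilon}$, Cauchy's estimate for its $q$th derivative yields
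$$
\Big|\sum_{j=0}^q(-1)^j\binom qjI_G^\circ(2j\delta)\Big|\le\Big(\frac{4q\delta}{s_0}\Big)^qN^{(C_0+1)p}\le N^{-p}. \tag{13}
$$

For real $s\in[0,2q\delta]$, a change of variables shows that $I_G^\circ(s)$ is the part of $I_G(s)$ taken over $\phi_s(E_G)$. To locate the remaining part, consider a point $X$ with
$$
|G(X)-y_*-s|\le\delta,\qquad\ell\le|X|\le R-1,\qquad|X-z_j|\ge r+2\text{ for all }j .
$$
Since $(2q+1)\delta\le\gamma^2$, condition (R2) gives $|\nabla G(X)|>\gamma$. Hence $\phi_{-s}(X)$ exists and belongs to $E_G$. The remaining part of $I_G(s)$ therefore comes only from $\mathcal B(0,\ell)$, the balls $\mathcal B(z_j,r+2)$, and $\{|X|\ge R-1\}$.

For $G=H$, the peak condition confines the contribution of $\mathcal B(0,\ell)$ to $\mathcal B(0,r)$, which is disjoint from $\phi_s(E_H)$. Thus (10) and (12) give
$$
\begin{aligned}
I_{\tilde H}(s)&=I^\circ_{\tilde H}(s)+O(\Omega e^{-2q}),\\
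I_H(s)&=I^\circ_H(s)+\int_{\mathcal B(0,r)}\psi_H\,\chi(H-y_*-s)+O(\Omega e^{-2q}).
\end{aligned}
$$
The last integral vanishes for $s\ge2\delta$, because $H\le y_*$ on $\mathcal B(0,r)$. The binomial coefficients in (11) sum to $2^q$, so (11) and (13) imply
$$
\int\Phi(X,H(X))\,dX-\int\Phi(X,\tilde H(X))\,dX=\int_{\mathcal B(0,r)}\psi_H\,\chi(H-y_*)+O(e^{-p}). \tag{14}
$$

**Step 4: the statistics control the test function.** Let $\hat\Phi$ be the Fourier transform of $\Phi$ on $\mathbb R^{d+1}$. Periodizing in $X$ and inverting the transform gives
$$
\int_{\mathbb R^d}\Phi(X,H(X))\,dX=\frac1{2\pi}\sum_{k\in\mathbb Z^d}\int_{\mathbb R}\hat\Phi(2\pi k/D,\omega)\,S_\theta(k,\omega)\,d\omega ,
$$
and likewise for $\tilde H$.

Expanding $(y-Q)^2$ writes $\Phi$ as a sum of three products of a function of $X$ and a function of $y$. At spatial frequency $\xi$, shift the $X$-contour by $-iR^2\xi/p^2$ and use (9). In $y$, integrate by parts either zero or $p^2$ times and use (10). This gives
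$$
|\hat\Phi(2\pi k/D,\omega)|\le N^{Cp}(1+|k|)^{C_0p}\,e^{-2\pi^2p^2|k|^2/K^2}\min\Big\{1,\Big(\frac{\Omega}{4|\omega|}\Big)^{p^2}\Big\}.
$$
Since $|S_\theta|,|S_{\tilde\theta}|\le1$, the terms with $|k|_\infty>K$ or $|\omega|>\Omega$ contribute at most $N^{Cp}e^{-p^2}$ to the left side of (14). By Cauchy–Schwarz, the other terms contribute at most $N^{Cp}\|S_\theta-S_{\tilde\theta}\|_*$. We conclude that
$$
\int_{\mathcal B(0,r)}W\,\Pi\,(H-Q)^2\,\chi(H-y_*)\le Ce^{-p}. \tag{15}
$$

**Step 5: extrapolation from the peak.** The integrand in (15) is nonnegative. On $\mathcal B(0,N^{-2})$, we have $W,\Pi\ge1/2$ and $|\tilde H-Q|\le e^{-p}$. There we also have $\chi(H-y_*)\ge1$, by (10) and $\delta\ge N^{-3/2}$.

Hence $u=H-\tilde H$ satisfies $\int_{\mathcal B(0,N^{-2})}u^2\le Ce^{-p}$. Since $u$ is $C\Lambda$-Lipschitz, it follows that $|u|\le e^{-p/(d+3)}$ on this ball.

Restrict $u$ to any line through the origin. With $k=\lceil\Lambda^8\rceil$, interpolate it at $k+1$ equally spaced points of $[-N^{-2},N^{-2}]$. Within distance $\Lambda^7$ of the origin, each Lagrange basis polynomial has modulus at most $N^{3k}$. The interpolation remainder and Bernstein's inequality give
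$$
|u|\le(k+1)N^{3k}e^{-p/(d+3)}+\frac{2\Lambda\,(2\pi d\Lambda^7)^{k+1}}{(k+1)!}\le e^{-\Lambda^8}
$$
on $\mathcal B(0,\Lambda^7)$, as required. ∎

*Proof of Theorem 3.2(i).* Choose $m,r$ from Lemma 4.2 with $b'=2b+1$, and then $\ell$ from Theorem 4.3. By Lemma 4.1 and Markov's inequality, with probability at least $1-2N^{-b'}$, the vector $\theta$ is regular and $\|\hat S-S_\theta\|_*\le e^{-p^2}/4$.

On this event, continuity of $\theta\mapsto S_\theta$ ensures that (7) has a solution in the dense sequence. Parseval's identity and Theorem 4.3 then give $\|\hat\theta-\theta\|\le e^{-\Lambda^8}$.

We always have $\|\hat\theta\|\le\Lambda$, and $\mathbb E\|\theta\|^4\le C$. By Cauchy–Schwarz, the complementary event contributes at most $C\Lambda^2N^{-b'/2}=o(N^{-b})$ to the mean squared error. ∎

## 5. Comparison of the Exponents

The table lists the value of $\log T$ needed for accurate recovery, up to a factor $N^{o(1)}$. The last column is the planar case used in the experiments of [9].

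| Estimators and scaling | General $d$ | $d=1$ | $d=2$ |
|---|---|---|---|
| Affine, optimal input, any $\beta$ | $N^{2/d}$ | $N^2$ | $N$ |
| All, fixed signal-to-noise ratio ($\beta=0$) | $N^{2/(d+2)}$ | $N^{2/3}$ | $N^{1/2}$ |
| All, fixed coefficient and noise variances ($\beta=1/2$) | $N^{1/(d+1)}$ | $N^{1/2}$ | $N^{1/3}$ |

**Summary.** For $N^{\alpha+\varepsilon}\le\log T=o(N^{2/d})$, and for every prior considered here, the optimal affine estimator removes a vanishing fraction of the prior error, while estimator (7) removes almost all of it. Neither another estimator nor feedback can lower the exponent $\alpha$ for accurate recovery.

Two questions remain open. For the centred prior at constant accuracy, we have only placed the exponent between $\alpha_0$ and $\alpha$. In addition, estimator (7) is an exhaustive search with an asymptotic guarantee, and we do not know whether it can be replaced by one whose running time is polynomial in $T$.
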